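# One Token Against All the Nodes: Random Walk and Gossip Gradient Descent on the Same Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random walk gradient descent passes one model around a network, while gossip updates a model at every node. We ask whether the convergence time of one method determines that of the other when the graph, the data and the step sizes are fixed. We answer this question for smooth convex losses with a common minimizer.**

**For least squares it does. The convergence rate of the token per step is within a factor 2 of the rate of the whole gossiping network per round. For general convex losses it does not. If gossip needs $\tau$ rounds, the token needs between $\max\{\tau^{2/3},\tau/t_{\rm rel}\}$ and $t_{\rm rel}\tau+t_{\rm mix}^2$ steps, up to absolute constants, where $t_{\rm rel}$ and $t_{\rm mix}$ are the relaxation and mixing times. All four terms are attained. In particular, one token can be polynomially faster than all the nodes working in parallel, and $2/3$ is the optimal exponent.**

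***Index Terms*—MCMC, gossip, interpolation, decentralized learning.**

## I. Introduction

Suppose that the $N$ nodes of a graph hold the training data for one model. Ayache and El Rouayheb [1] train the model with a token that follows a Metropolis–Hastings random walk and takes a gradient step at each visit. They argue that gossip is wasteful, because it trains $N$ models when only one is wanted. Their simulations on noiseless least squares favor the walk.

This argument suggests a precise law: on every instance, one step of the token should be worth about one round of gossip, so that the walk saves a factor $N$. The law could fail in either direction, since the token never benefits from averaging and is never disturbed by it. Our question is whether the law holds and, if not, how badly it can fail.

We work in the interpolation regime, which contains the least squares instances of [1], and we use constant step sizes. Our contributions are the following.

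1) For least squares, the law holds on every graph and for every target distribution of the walk. The asymptotic rates agree within a factor 2, which is optimal.
2) For general smooth convex losses, we bound the time of the walk from above and below by the time of gossip. Instances on hypercubes and expanders show that every term of the bounds is tight.
3) The law already fails on the cycle. There the saving is $O(1)$ on an instance in dimension 2, and $\Omega(N^2)$ on an instance in dimension 3.

## II. Model

### A. Network model and problem formulation

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes. Node $v$ holds a loss $f_v:\mathbb R^d\to\mathbb R$ and communicates only with its neighbors. The goal is to find a minimizer $w^*$ of $f=\frac1N\sum_vf_v$.

A *configuration* is a map $x:V\to\mathbb R^d$, giving one model to each node. For a distribution $\pi$ on $V$ we put $\langle x,y\rangle_\pi=\sum_v\pi(v)\langle x(v),y(v)\rangle$. A vector is identified with a constant configuration. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

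### B. Existing analyses

*Random walk GD:* Convergence guarantees go back to [2], [3]. The weighted walk of [1] implements the importance sampling of [4], and it can become trapped on sparse graphs [5]. Even [6] proves linear convergence under interpolation when every local loss is strongly convex. For least squares with Markovian data and condition number $\kappa$, Nagaraj et al. [7] show that the minimax time scale is $\kappa t_{\rm mix}$, up to logarithms.

*Gossip GD:* Yuan, Ling and Yin [8] analyze gossip as descent on the sum of the local losses and a disagreement penalty. Lemma 1 below is an application of this idea.

*Comparisons:* The two approaches are compared in [6], [9], [10]. The closest work is that of Gholami and Seferoglu [11]. They derive upper bounds for both methods on noisy nonconvex problems, and their bounds favor the walk on cycles.

*What these analyses leave open:* Comparing two worst-case guarantees does not say which method is faster on given data. To our knowledge, no earlier result bounds the convergence time of either method by that of the other.

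Our least squares proof uses the standard moment recursions for Markov jump linear systems [12]. For independent samples, the analogous factor 2 between first and second moments appears in [13]. The new step there is to control the second moment of a reversible chain without any loss from mixing.

## III. Algorithms

Fix a target distribution $\pi>0$. We use the lazy Metropolis–Hastings matrix
$$P(u,v)=\frac12\min\Big\{\frac1{\deg u},\frac{\pi(v)}{\pi(u)\deg v}\Big\},\qquad\{u,v\}\in E,$$
with the remaining mass on the diagonal. It acts on configurations by $(Px)(u)=\sum_vP(u,v)x(v)$. The local update at node $v$ is $T_vw=w-\gamma_v\nabla f_v(w)$.

**Algorithm 1 (Random Walk GD).** Draw $v_{t+1}\sim P(v_t,\cdot)$ and set $w_{t+1}=T_{v_{t+1}}w_t$.

**Algorithm 2 (Synchronous Gossip GD).** Every node $v$ sets $x_{t+1}(v)=T_v\big((Px_t)(v)\big)$.

**Algorithm 3 (Asynchronous Gossip GD, for uniform $\pi$).** Draw $u$ uniformly and $v\sim P(u,\cdot)$. Replace both $x(u)$ and $x(v)$ by $\frac12\big(T_ux(u)+T_vx(v)\big)$.

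An iteration of Algorithm 1 or 3 uses at most one link and two gradients. A round of Algorithm 2 uses every link and $N$ gradients.

**Remark 1.** Uniform sampling corresponds to uniform $\pi$ and equal steps. The weighted sampling of [1] corresponds to $\pi(v)\propto L_v$ and $\gamma_v\propto1/L_v$. We omit the projection used in [1]. It is inactive if the feasible set contains a ball about $w^*$ that holds the initial models.

## IV. Convergence Analysis

**Assumption 1.** *Each $f_v$ is convex with $L_v$-Lipschitz gradient, $0<\gamma_v\le1/L_v$, and $w^*$ minimizes every $f_v$.*

**Assumption 2.** *The matrix $P$ is irreducible and reversible with respect to $\pi$, and $P(v,v)\ge\frac12$ for all $v$.*

Both assumptions are in force throughout. The spectrum of $P$ lies in $[0,1]$, so $t_{\rm rel}=1/(1-\lambda_2(P))\ge1$. The mixing time $t_{\rm mix}$ is taken at total variation distance $1/4$.

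For a fixed instance, define the errors of Algorithms 1 and 2 by
$$E_W(t)=\sup_{v_0,\,w_0\ne w^*}\frac{\mathbb E\|w_t-w^*\|^2}{\|w_0-w^*\|^2},\qquad E_G(t)=\sup_{x_0\neq w^*}\frac{\|x_t-w^*\|_\pi^2}{\|x_0-w^*\|_\pi^2}.$$
Define $E_A$ for Algorithm 3 like $E_G$, with an expectation. Let $\tau_W,\tau_G,\tau_A$ be the first times at which these functions are at most $1/4$. The functions are submultiplicative. Hence each error is at most $4^{-j}$ after $j$ such periods, and the rates $\lambda_\bullet=-\lim_t t^{-1}\ln E_\bullet(t)$ exist.

We first describe gossip by an energy. Let $\phi_v(w)=\gamma_v\big(f_v(w^*+w)-f_v(w^*)\big)$, and put
$$\mathcal E(y)=\langle y,(I-P)y\rangle_\pi,\qquad\Phi(y)=\sum_v\pi(v)\phi_v(y(v)),\qquad F=\mathcal E+2\Phi.$$
Let $\Lambda$ be the infimum of $F(y)/\|y\|_\pi^2$ over nonzero configurations. Let $\mu\le 1$ be the same infimum over constant configurations. For least squares, $1/\mu$ plays the role of the condition number.

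**Lemma 1 (Convergence time of gossip).** *We have*
$$\frac1{4\Lambda}\le\tau_G\le\frac4\Lambda,\qquad\frac\mu{3t_{\rm rel}}\le\Lambda\le\mu .$$
*If $\pi$ is uniform, then $N/(8\Lambda)\le\tau_A\le6N/\Lambda$, so $\tau_A\asymp N\tau_G$.*

The law suggested in the introduction therefore reads $\tau_W\asymp\tau_G$.

**Theorem 1 (Least squares).** *If every $f_v$ is quadratic, then for all $t$,*
$$E_G(t)\le E_W(t),\qquad E_W(2t+1)\le\sqrt{d/\pi_{\min}}\;E_G(t).$$
*Consequently,*
$$\tfrac12\lambda_G\le\lambda_W\le\lambda_G,\qquad\tau_G\le\tau_W\lesssim\tau_G\ln(d/\pi_{\min}).$$
*Both constants in the comparison of rates are attained.*

**Remark 2.** With Lemma 1, this determines $\tau_W$ on each least squares instance up to a logarithm. The worst case, $\tau_W\lesssim\mu^{-1}t_{\rm rel}\ln(d/\pi_{\min})$, has the minimax order of [7] up to logarithms, with full steps and no discarded samples.

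It also tells us how to weight the walk. Take $\pi(v)\propto M_v$ and $\gamma_v=1/M_v$, where $M_v\ge L_v$. Then
$$\Lambda=\min_{y\neq0}\frac{\frac12\sum_{\{u,v\}\in E}\min\{\frac{M_u}{\deg u},\frac{M_v}{\deg v}\}\|y(u)-y(v)\|^2+\sum_vy(v)^{\top}\nabla^2f_v\,y(v)}{\sum_vM_v\|y(v)\|^2}.$$
Replace each minimum in the numerator by a variable bounded above by both of its arguments. For fixed $\lambda$, finding weights with $\Lambda\ge\lambda$ is then a semidefinite feasibility problem.

The next two theorems are our main result.

**Theorem 2 (Convex losses).** *On every instance,*
$$\max\Big\{\tau_G^{2/3},\ \frac{\tau_G}{t_{\rm rel}}\Big\}\ \lesssim\ \tau_W\ \lesssim\ t_{\rm rel}\,\tau_G+t_{\rm mix}^2 .$$

**Theorem 3 (Every term is attained).** *For every sufficiently large integer $k$, there are instances with uniform $\pi$ and $L_v=\gamma_v=1$ as follows.*

*(a) For any $g\ge k^3$, an instance with $t_{\rm rel}=k$, $\tau_G\asymp g$ and $\tau_W\asymp g/k$. At $g=k^3$ this gives $\tau_W\asymp\tau_G^{2/3}$.*

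*(b) For any $g\ge k$, an instance with $t_{\rm rel}=k$, $\tau_G\asymp g$ and $\tau_W\gtrsim kg$.*

*(c) An instance with $t_{\rm rel}\le3$, $\tau_G\le4$, $t_{\rm mix}\asymp k$ and $\tau_W\asymp k^2$.*

By (c), no function of $\tau_G$ and $t_{\rm rel}$ bounds $\tau_W$ from above. These instances use large graphs and high dimensions, but a polynomial failure of the law needs neither.

**Theorem 4 (Cycles).** *Let $N$ be a sufficiently large multiple of $8$. On the $N$-cycle with uniform $\pi$ there are*

*(a) an instance with $d=2$ and $\tau_A\lesssim N^3\lesssim\tau_W$;*

*(b) an instance with $d=3$, $\tau_W\lesssim N^3$, $\tau_G\gtrsim N^4$ and $\tau_A\gtrsim N^5$.*

**Remark 3.** All comparisons are at equal step sizes. We do not treat data without a common minimizer, and we do not determine the extreme values of $\tau_A/\tau_W$ as a function of $N$ alone.

## V. Technical Proofs

Translate so that $w^*=0$. Then $T_v=I-\nabla\phi_v$, where $\phi_v$ is convex, $1$-smooth, nonnegative and zero at $0$. We write $\Delta_t=w_{t+1}-w_t$. The first lemma collects standard inequalities.

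**Lemma 2.** *For $\phi=\phi_v$, $T=T_v$ and all $w,z$,*
$$\|Tw-w\|^2\le2\phi(w)\le\|w\|^2-\|Tw\|^2,\tag{1}$$
$$\|Tw-z\|^2\le\|w-z\|^2+2\phi(z),\tag{2}$$
$$\phi(w)\le2\phi(z)+\|w-z\|^2.\tag{3}$$

*Proof.* Smoothness and $\phi\ge0$ give $\|\nabla\phi\|^2\le2\phi$, which is the first part of (1). Inserting this in the quadratic upper bound for $\phi$ at $z$ gives (3).

Next, smooth convex functions satisfy
$$\phi(z)\ge\phi(w)+\langle\nabla\phi(w),z-w\rangle+\tfrac12\|\nabla\phi(w)-\nabla\phi(z)\|^2 .$$
Therefore
$$\|Tw-z\|^2\le\|w-z\|^2+2\phi(z)-2\phi(w)+\|\nabla\phi(w)\|^2-\|\nabla\phi(w)-\nabla\phi(z)\|^2 .$$
This implies (2), and at $z=0$ it gives the second part of (1). ■

Call a run of Algorithm 1 *stationary* if $v_0\sim\pi$ and the later nodes are conditionally independent of $w_0$ given $v_0$. For such a run let $m_t(v)=\mathbb E[w_t\mid v_t=v]$. Reversibility gives
$$\mathbb E[w_t\mid v_{t+1}=v]=\sum_u\frac{\pi(u)P(u,v)}{\pi(v)}m_t(u)=(Pm_t)(v).\tag{4}$$

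**Lemma 3 (From a run to a configuration).** *In a stationary run of length $n$, let $\ell=\mathbb E\|w_0\|^2-\mathbb E\|w_n\|^2$ and $\bar m=\frac1n\sum_{t<n}m_t$. Then*
$$\|(I-P)\bar m\|_\pi\le\frac{\|m_0-m_n\|_\pi+\sqrt{n\ell}}n,\qquad2\Phi(P\bar m)\le\frac\ell n .$$

*Proof.* By (1),
$$\sum_{t<n}\mathbb E\|\Delta_t\|^2\le2\sum_{t<n}\mathbb E\phi_{v_{t+1}}(w_t)\le\ell .$$
The second claim follows from (4) and Jensen's inequality.

Also by (4), $m_{t+1}=Pm_t+D_t$, where $D_t(v)=\mathbb E[\Delta_t\mid v_{t+1}=v]$. Summing gives $n(I-P)\bar m=m_0-m_n+\sum_{t<n}D_t$. Jensen and Cauchy–Schwarz give $\sum_{t<n}\|D_t\|_\pi\le\sqrt{n\ell}$. ■

### Proof of Lemma 1

*Synchronous gossip.* For $p\in[0,1]$ and real $a,b$,
$$(pa-b)^2-(a-b)^2\le(1-p)(2ab-a^2)\le(1-p)b^2 .$$
In an eigenbasis of $P$, this gives $\|Px-y\|_\pi^2\le\|x-y\|_\pi^2+\mathcal E(y)$. Together with (2),
$$\|x_t-y\|_\pi^2\le\|x_0-y\|_\pi^2+tF(y).\tag{5}$$
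Take $x_0=y$ and $t=\tau_G$. The left side is at least $\frac14\|y\|_\pi^2$, so $\tau_G\ge1/(4\Lambda)$.

For the upper bound, put $z=Px_t$. Since $1-p^2\ge p^2(1-p)$, we have $\|z\|_\pi^2\le\|x_t\|_\pi^2-\mathcal E(z)$. By (1),
$$\|x_{t+1}\|_\pi^2\le\|x_t\|_\pi^2-F(z)\le\|x_t\|_\pi^2-\Lambda\|x_{t+1}\|_\pi^2 .$$
Thus $E_G(t)\le(1+\Lambda)^{-t}$, and $\tau_G\le\lceil3/\Lambda\rceil\le4/\Lambda$.

*Asynchronous gossip.* Consider $\sum_i\|x(i)-y(i)\|^2$. By (2), the gradient steps increase it by at most $2\phi_u(y(u))+2\phi_v(y(v))$. Averaging is an orthogonal projection, so it adds at most $\frac12\|y(u)-y(v)\|^2$. Starting from $x_0=y$, we get $\mathbb E\|x_t-y\|_\pi^2\le2tF(y)/N$. Hence $\tau_A\ge N/(8\Lambda)$.

Now abbreviate $\phi_u=\phi_u(x(u))$, $\phi_v=\phi_v(x(v))$ and $Q=\|T_ux(u)-T_vx(v)\|^2$. If $u\ne v$, an iteration decreases $\sum_i\|x(i)\|^2$ by at least $2\phi_u+2\phi_v+Q/2$. By (1), $\|x(u)-x(v)\|^2\le3(Q+2\phi_u+2\phi_v)$. So the decrease is at least
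$$\tfrac13\big(\tfrac12\|x(u)-x(v)\|^2+\phi_u+\phi_v\big).$$
This also holds when $u=v$, and its expectation is $F(x)/3$. Hence $E_A(t)\le e^{-\Lambda t/(3N)}$ and $\tau_A\le6N/\Lambda$.

*Comparison with $\mu$.* Clearly $\Lambda\le\mu$. If $\bar y$ is the $\pi$-mean of $y$, then $\|y-\bar y\|_\pi^2\le t_{\rm rel}\mathcal E(y)$. By (3),
$$\mu\|\bar y\|^2\le2\Phi(\bar y)\le4\Phi(y)+2t_{\rm rel}\mathcal E(y)\le2t_{\rm rel}F(y).$$
Adding the two estimates gives $\mu\|y\|_\pi^2\le3t_{\rm rel}F(y)$. ■

### Proof of Theorem 1

Here $T_v$ is a symmetric matrix $A_v$ with $0\preceq A_v\preceq I$. Let $A$ act on configurations node by node. In the stationary run with $w_0=x_0(v_0)$, equation (4) gives $m_{t+1}=APm_t$. So $m_t$ is exactly the gossip iterate $x_t$, and Jensen's inequality gives $E_G\le E_W$.

Let $B=A^{1/2}PA^{1/2}$ and $r=\|B\|$. The operator $B$ is self-adjoint and has the same nonzero eigenvalues as $AP$. Hence $E_G(t)\ge r^{2t}$.

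Now fix any $v_0$ and a unit vector $w_0$, and put
$$X_t(v)=\mathbb E\big[w_tw_t^\top\mathbf 1\{v_t=v\}\big]/\pi(v).$$
By reversibility, $X_{t+1}(v)=A_v(PX_t)(v)A_v$. Equip matrix-valued functions with the $\pi$-weighted Frobenius norm. Let $\mathsf L$ and $\mathsf R$ denote left and right multiplication by $A_v^{1/2}$. These are commuting contractions, and
$$X_{s+1}=\mathsf{LR}\,\big(\mathsf R\,(\mathsf LP\mathsf L)\,\mathsf R\big)^s\,\mathsf{LR}\,PX_0 .$$
The operator $\mathsf LP\mathsf L$ acts as $B$ on each column, so it has norm $r$. Therefore $\|X_{s+1}\|_\pi\le r^s\|X_0\|_\pi\le r^s/\sqrt{\pi_{\min}}$, and
$$\mathbb E\|w_{2t+1}\|^2=\langle X_{2t+1},I\rangle_\pi\le\sqrt{d/\pi_{\min}}\;r^{2t}\le\sqrt{d/\pi_{\min}}\;E_G(t).$$
The comparisons of rates and times follow by submultiplicativity.

If every $A_v$ equals $\frac12I$, then $\lambda_W=\lambda_G$. If $d=1$, $A_v=1$ at one node $v$, and $A_u=0$ elsewhere, then $\lambda_W=-\ln P(v,v)=\lambda_G/2$. ■

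### Proof of Theorem 2

*The bound $\tau_G/t_{\rm rel}$.* In a stationary run with constant $w_0$, (2) gives $\mathbb E\|w_t-w_0\|^2\le2t\Phi(w_0)$. At $t=\tau_W$ the left side is at least $\frac14\|w_0\|^2$. By Lemma 1,
$$\tau_W\ge\frac1{4\mu}\ge\frac{\tau_G}{48\,t_{\rm rel}}.$$

*The bound $\tau_G^{2/3}$.* We may assume that $n=\tau_W$ is finite. Take $y$ with $\|y\|_\pi=1$, and consider the stationary run with $w_0=y(v_0)$. Put $e_t=\mathbb E\|w_t-y(v_t)\|^2$. Then $e_0=0$, and $e_n\ge\frac14$ by the triangle inequality. By (2) and stationarity,
$$e_{t+1}\le\mathbb E\|w_t-y(v_{t+1})\|^2+2\Phi(y)=e_t+2\langle m_t,(I-P)y\rangle_\pi+2\Phi(y).$$
We have $\|m_t\|_\pi\le1$ and $\ell\le1$, so Lemma 3 gives $\mathcal E(\bar m)\le3/\sqrt n$. Sum over $t<n$ and apply Cauchy–Schwarz to the form $\mathcal E$:
$$\tfrac14\le2n\sqrt{\mathcal E(\bar m)\mathcal E(y)}+2n\Phi(y)\le2\sqrt3\,Z+Z^2,\qquad Z=n^{3/4}\sqrt{F(y)} .$$
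This forces $Z\ge1/15$. Taking the infimum over $y$ gives $n^{3/2}\ge1/(225\Lambda)\ge\tau_G/900$.

*The upper bound.* We show that a token making little progress yields a configuration of low energy. Put $s=t_{\rm mix}$ and $n=2s$. Reversibility and Cauchy–Schwarz give the standard estimate [14]
$$\frac{P^n(u,v)}{\pi(v)}=\sum_i\frac{P^s(u,i)P^s(v,i)}{\pi(i)}\ge\Big(\sum_i\min\{P^s(u,i),P^s(v,i)\}\Big)^2\ge\frac14 .$$

Fix $v_0$ and a unit vector $w_0$, and let $\delta=1-\mathbb E\|w_{2n}\|^2$. At time $n$, toss an auxiliary coin with success probability $\pi(v_n)/(4P^n(v_0,v_n))$. The success event $H$ has probability $1/4$. Conditionally on $H$, the run from time $n$ to time $2n$ is stationary, and its value of $\ell$ is at most $4\delta$.

By (1), every trajectory satisfies $\|w_t-w_0\|^2\le2n(1-\|w_{2n}\|^2)$ for $t\le2n$. Hence all conditional means of the conditioned run lie within $\sqrt{8n\delta}$ of $w_0$ in $\|\cdot\|_\pi$. Apply Lemma 3 to this run and put $y=P\bar m$. Then
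$$\|y-w_0\|_\pi\le\sqrt{8n\delta},\qquad\|(I-P)y\|_\pi\le8\sqrt{\delta/n},\qquad2\Phi(y)\le4\delta/n .$$
Since $\mathcal E(y)\le t_{\rm rel}\|(I-P)y\|_\pi^2$, we obtain $F(y)\le68\,t_{\rm rel}\delta/n$.

If $\delta\le1/(32n)$, then $\|y\|_\pi\ge\frac12$, and so $F(y)\ge\Lambda/4$. In every case,
$$\delta\ge\delta_0:=\min\Big\{\frac1{32n},\frac{n\Lambda}{272\,t_{\rm rel}}\Big\}.$$
Thus $E_W(2n)\le1-\delta_0$, which gives $\tau_W\lesssim n/\delta_0\lesssim t_{\rm mix}^2+t_{\rm rel}/\Lambda$. Lemma 1 completes the proof. ■

## VI. Results on Three Graph Families

We now prove Theorems 3 and 4 by analyzing explicit instances. All graphs are regular and $P$ is the lazy simple random walk. Outside subscripts, $\pi$ now denotes the usual constant.

Each loss is $f_v=\frac12\operatorname{dist}(\cdot,K_v)^2$ for a closed convex cone $K_v$. With $L_v=\gamma_v=1$, the map $T_v$ is the projection $\Pi_{K_v}$. We use two facts about projection onto such a cone $K$:

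- $\|w\|^2=\|\Pi_Kw\|^2+\operatorname{dist}(w,K)^2$;
- $\|\Pi_Kw\|\ge\langle w,\xi\rangle$ for every $\xi\in K$ with $\|\xi\|\le1$.

### A. Hypercubes

Let $V=\{\pm1\}^k$, so that $t_{\rm rel}=k$. In $\mathbb R\times\mathbb R^k$, put $e_0=(1,0)$ and $u_v=(0,v/\sqrt k)$. For $v'\sim P(v,\cdot)$ and any fixed $z$,
$$\mathbb Eu_{v'}=\Big(1-\frac1k\Big)u_v,\qquad\|u_{v'}-u_v\|\le\frac2{\sqrt k},\qquad\mathbb E\langle z,u_{v'}-u_v\rangle^2\le\frac{2\|z\|^2}{k^2}.\tag{6}$$

**Proof of Theorem 3(a).** Let $\alpha=\sqrt{k/g}\le1/k$. Define the orthonormal vectors
$$a_v=\cos\alpha\,e_0+\sin\alpha\,u_v,\qquad b_v=-\sin\alpha\,e_0+\cos\alpha\,u_v,$$
and the cones
$$C_v=\{z\perp a_v:\langle z,b_v\rangle\ge\tfrac12\|z\|\},\qquad K_v=\mathbb R_{\ge0}\,a_v+C_v .$$

The configuration $a=(a_v)$ has $F(a)=\sin^2\alpha/k$, so $\tau_G\ge g/4$. By (5), gossip needs order $g$ rounds even from the common initial model $e_0$.

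For the token, let $\|w_0\|=1$. For $t\ge1$ write $w_t=\sigma_ta_{v_t}+z_t$ with $\sigma_t\ge0$ and $z_t\in C_{v_t}$, and put $r_t=\|z_t\|$. We show that $\sigma_t$ drives $r_t$ upward, while the average of $r_t$ must be small.

*Step 1.* Condition on the past, and write $v=v_t$ and $v'=v_{t+1}$. Let $\hat z=z_t/r_t$, or $\hat z=b_v$ if $r_t=0$. Put $\epsilon=|\langle\hat z,u_{v'}-u_v\rangle|$. The vector
$$\hat z-\langle\hat z,a_{v'}\rangle a_{v'}+2\epsilon b_{v'}$$
is orthogonal to $a_{v'}$, has norm at most $1+2\epsilon$, and has inner product at least $\frac12+\epsilon$ with $b_{v'}$. It therefore lies in $C_{v'}$. Since $|\langle\hat z,a_{v'}\rangle|\le\epsilon$, the distance $h=\operatorname{dist}(\hat z,C_{v'})$ is at most $3\epsilon$. By (6), $\mathbb Eh^2\le18/k^2$.

Let $\xi=\Pi_{C_{v'}}\hat z$. Since $z_{t+1}=\Pi_{C_{v'}}w_t$ and $\xi\perp a_{v'}$,
$$r_{t+1}\ge\langle w_t,\xi\rangle\ge r_t(1-h^2)+\sigma_t\sin\alpha\Big(\langle u_v-u_{v'},\hat z\rangle-\frac{2h}{\sqrt k}\Big).$$
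By (6), the last bracket has mean at least $\cos\alpha/(2k)-9k^{-3/2}$. For large $k$ this gives
$$\mathbb Er_{t+1}\ge\Big(1-\frac{18}{k^2}\Big)\mathbb Er_t+\frac\alpha{4k}\mathbb E\sigma_t.\tag{7}$$

*Step 2.* Let $\beta_t=\langle w_t,b_{v_t}\rangle\in[0,1]$. Since $\langle w_t,u_{v_t}\rangle\ge\frac12r_t\cos\alpha$, (6) gives
$$\mathbb E\beta_{t+1}\le\mathbb E\beta_t-\frac1{4k}\mathbb Er_t+\mathbb E\|\Delta_t\| .$$
By (1), $\sum_{t=1}^n\|\Delta_t\|\le\sqrt n$. Hence $\sum_{t=1}^n\mathbb Er_t\le8k\sqrt n$. Summing (7) now yields
$$\sum_{t=1}^n\mathbb E\sigma_t\le\frac{4k+576\sqrt n}\alpha .$$
The norm $\|w_t\|$ is nonincreasing and at most $1$, so
$$\mathbb E\|w_n\|^2\le\frac1n\sum_{t=1}^n\mathbb E(r_t+\sigma_t)\le\frac{8k}{\sqrt n}+\frac{4k}{\alpha n}+\frac{576}{\alpha\sqrt n}.$$
As $k\le1/\alpha$, this proves $\tau_W\lesssim\alpha^{-2}=g/k$. The inequality $\tau_G\lesssim k\tau_W$ of Theorem 2 supplies the two matching bounds. ■

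**Proof of Theorem 3(b).** Let $\alpha=\sqrt{k/g}\le1$ and
$$K_v=\{se_0+z:\ z\perp e_0,\ \|z-\alpha su_v\|\le\alpha s/2\}.$$
Every point of $K_v$ satisfies $\alpha s/2\le\langle z,u_v\rangle\le\|z\|\le3\alpha s/2$.

For $w\in K_v$, put $\epsilon=|\langle z,u_{v'}-u_v\rangle|$. Then
$$\|z-\alpha su_{v'}\|^2\le(\alpha s/2)^2+2\alpha s\epsilon\le(\alpha s/2+2\epsilon)^2,$$
so $\operatorname{dist}(w,K_{v'})\le2\epsilon$. By (6), the expected loss of squared norm in one step is at most $18\alpha^2\|w\|^2/k^2$. Starting in $K_{v_0}$ gives $\tau_W\gtrsim k^2/\alpha^2=kg$.

After any gossip round, $x(v)=s(v)e_0+z(v)$ lies in $K_v$. Let $\bar z$ be the mean of $z$. Taking the root mean square of $\langle z(v),u_v\rangle\ge\|z(v)\|/3$ gives
$$\tfrac13\|z\|_\pi\le\|z-\bar z\|_\pi+\|\bar z\|/\sqrt k .$$
For $k\ge36$, it follows that $\|z-\bar z\|_\pi^2\ge\|z\|_\pi^2/36\ge\alpha^2\|x\|_\pi^2/180$. The next round decreases $\|x\|_\pi^2$ by at least $\mathcal E(x)\ge\|x\|_\pi^2/(180g)$. Thus $\tau_G\lesssim g$.

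Finally, the configuration $v\mapsto e_0+\alpha u_v$ has energy $1/g$, so $\tau_G\ge g/4$. ■

### B. Expanders

We use the graphs of Lubotzky, Phillips and Sarnak [15]. For primes $p,q\equiv1\pmod4$ with $q>p^8$, their construction gives a connected $(p+1)$-regular graph with at most $q^3$ nodes and girth at least $2\log_pq$. All its adjacency eigenvalues other than $\pm(p+1)$ have absolute value at most $2\sqrt p$.

**Proof of Theorem 3(c).** Choose $p\ge k^2$ and $q\in[p^{k+1},2p^{k+1}]$. For large $k$ this is possible by the prime number theorem for arithmetic progressions. Every ball of radius $k$ then induces a tree, and $t_{\rm rel}\le3$.

*Mixing.* Let $\chi$ be the sign of the bipartition, or $\chi=0$ if the graph is not bipartite. After $j$ non-lazy moves from $v$, the law of the walk is within $\ell_1$ distance $\sqrt N(2/\sqrt p)^j$ of $\big(1+(-1)^j\chi(v)\chi(\cdot)\big)/N$. This distance is $o(1)$ for $j\ge10k$. The number of moves in $40k$ lazy steps has uniform parity, and it exceeds $10k$ with probability $1-o(1)$. Hence $t_{\rm mix}\le40k$.

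*The instance.* Work in $\mathbb R^V$ and put $\theta=\pi/k$. For a non-backtracking path $\omega=(\omega_0,\dots,\omega_k)$, let
$$\psi_\omega=\sum_{j=0}^k\sin(j\theta)\,e_{\omega_j}.$$
Let $K_v$ be the cone generated by the vectors $\psi_\omega$ with $\omega_0=v$.

*Gossip.* After any round, each coordinate $\xi$ of the configuration, viewed as a function on $V$, is supported on a ball of radius $k$. The adjacency matrix of a tree of maximum degree $p+1$ has norm at most $2\sqrt p$. Hence
$$\|P\xi\|_\pi^2\le\langle\xi,P\xi\rangle_\pi\le\big(\tfrac12+p^{-1/2}\big)\|\xi\|_\pi^2\le0.6\,\|\xi\|_\pi^2 .$$
Thus $E_G(4)\le0.6^3<\frac14$.

*The token.* Suppose that the token holds $\psi_\omega$ at $\omega_0$ and moves to a neighbor $v'\ne\omega_1$. Put $\omega'=(v',\omega_0,\dots,\omega_{k-1})$. Then
$$R:=\psi_\omega-\cos\theta\,\psi_{\omega'}=-\sin\theta\sum_{j=1}^k\cos(j\theta)\,e_{\omega'_j}.$$
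Any non-backtracking path $\zeta$ of length $k$ from $v'$ agrees with $\omega'$ up to some index $J$ and shares no other node with it. Therefore
$$\langle R,\psi_\zeta\rangle=-\frac{\sin\theta}2\sum_{j=1}^J\sin(2j\theta)=-\frac12\sin(J\theta)\sin\big((J+1)\theta\big)\le0,$$
with equality for $\zeta=\omega'$. These are the optimality conditions for
$$\Pi_{K_{v'}}\psi_\omega=\cos\theta\,\psi_{\omega'} .$$
A lazy step changes nothing, and each step backtracks with probability at most $k^{-2}$. Hence $E_W(t)\ge\big((1-k^{-2})\cos^2\theta\big)^t$, and $\tau_W\gtrsim k^2$. Theorem 2 now gives $\tau_W\asymp k^2$ and $t_{\rm mix}\asymp k$. ■

### C. Cycles

Let $V=\mathbb Z_N$, $\theta=2\pi/N$, $u(\psi)=(\cos\psi,\sin\psi)$ and $u_v=u(v\theta)$. Here $t_{\rm rel}=2/(1-\cos\theta)\asymp N^2$.

**Proof of Theorem 4(a).** Take $K_v=\{w:\langle w,u_v\rangle\ge0\}$, so that each node holds one data point with a squared hinge loss. Then $\mu=1/4$, and Lemma 1 gives $\tau_A\lesssim N^3$.

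Start the token at $u_{v_0+j_0}$, with $j_0$ uniform on $\{-N/4,\dots,N/4\}$. Then $w_t$ remains a positive multiple of $u_{v_t+j_t}$, where $j_t$ is the lazy walk on this interval with exits suppressed. The model changes only at a suppressed exit, and it then loses at most $\theta^2$ in squared norm. The law of $j_t$ stays uniform, so this happens with probability at most $1/N$ per step. Hence $E_W(t)\ge1-t\theta^2/N$, and $\tau_W\gtrsim N^3$. ■

**Proof of Theorem 4(b).** Take
$$K_v=\{(s,z)\in\mathbb R\times\mathbb R^2:\langle z,u_v\rangle\ge\theta|s|\}.$$
The configuration $v\mapsto(1,\theta u_v)$ has energy $\theta^2/t_{\rm rel}$. Lemma 1 gives $\tau_G\gtrsim N^4$ and $\tau_A\gtrsim N^5$.

For the token, discard the first step. By symmetry and scaling we may assume that $w_0\in K_{v_0}$, $\|w_0\|=1$ and $s_0\ge0$. A nontrivial projection onto $K_v$ lands on its boundary and changes $z$ only along $u_v$. It also replaces $s$ by a value in $[0,s]$, since clipping to this interval would otherwise give a closer point of $K_v$.

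*One step.* Put $\rho=\sqrt{\|z\|^2-\theta^2s^2}$. The angles $\psi$ with $\langle z,u(\psi)\rangle\ge\theta s$ form an arc that contains the walker's angle. The arc is centered on the direction of $z$ and has half-length $\arctan\big(\rho/(\theta s)\big)\le\pi/2$.

The model changes only when the walker passes an endpoint $\psi$ of the arc, by some angle $h\in(0,\theta]$. Call this a *push*. Before a forward push, $z=\theta s\,u(\psi)-\rho\,u'(\psi)$. The component of $z$ along $u'(\psi+h)$ is preserved. So the front endpoint moves to the walker, and
$$\rho^+=\rho\cos h+\theta s\sin h\ge\rho-\tfrac12\rho h^2+\tfrac12\theta sh.\tag{8}$$
Backward pushes are symmetric.

The violation of the new constraint is $\theta s(1-\cos h)+\rho\sin h$, which is at most $\|z\|h$. The displacement $\|\Delta\|$ lies between $(1+\theta^2)^{-1/2}$ times the violation and the violation itself. Hence $\rho h/2\le\|\Delta\|\le\|z\|h$. It follows that a push rotates $z$ by at most $2h$. By (1), the sum over all pushes satisfies
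$$\sum\rho^2h^2\le4.\tag{9}$$

*Good blocks.* Lift the walk to $\mathbb Z$ and divide time into blocks of $N^2$ steps. Call a block *good* if the walk advances by at least $N$ and never falls $N/8$ below its running maximum within the block. Blocks are good independently. By Donsker's theorem, each is good with probability bounded below by a positive constant.

*Decay of $s$.* The direction of $z$ stays within $\pi/2$ of the walker. So $z$ turns by at least $\pi$ in a good block, and that block contributes at least $1$ to the running total $H=\sum h$. By (9), $\sum\rho h^2\le2\sqrt{\theta H}$. Summing (8) and using that $s$ is nonincreasing, we find that its current value satisfies
$$s\le\frac2{\theta H}+\frac2{\sqrt{\theta H}} .$$
Hence $s\le1/8$ after $O(N)$ good blocks.

*Decay of $z$.* Consider a later good block throughout which $\|w\|\ge1/4$. In it $\rho\ge1/8\ge\theta s$, so the length of the arc, measured in edges, stays between $N/4$ and $N/2$.

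Until the first forward push, the rear endpoint is at or behind the block's starting position. That push therefore occurs at most $N/2+1$ edges ahead of the start. Afterwards the rear endpoint is at least $N/4$ behind the running maximum, so no backward push occurs in the block.

The block thus contains at least $N/2-1$ pushes with $h=\theta$, and it contributes $\Omega(1/N)$ to (9). There can be only $O(N)$ such blocks.

We conclude that $\|w\|<1/4$ after $O(N)$ good blocks. With probability at least $7/8$, these occur within $O(N^3)$ steps. At that time $\mathbb E\|w\|^2\le\frac1{16}+\frac18<\frac14$, so $\tau_W\lesssim N^3$. ■
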